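# Conditioning Moduli of Convex Functions and the Dimension of the Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which pairs (ψ, φ) occur as the best conditioning modulus of a continuous convex function with bounded solution set and the best upper-Lipschitz modulus of its inverse subdifferential. In finite dimension, ψ is positive and locally Lipschitz, φ is nondecreasing and left continuous, and ψ(t)/t ≤ φ(t) ≤ ψ′(t) almost everywhere. In Euclidean spaces of dimension at least four, we prove that there is no other restriction on a bounded interval, provided that the interval stays away from the origin or that log ψ is integrable. In lower dimensions, and for every norm, ψ has additional smoothness. On bounded intervals, its second differences with step h are $O(h^{4/3})$ in the mean in dimension two, and $O(h/\log(1/h))$ in the mean in dimension three. Neither rate can be improved, even for the Euclidean norm and a unique minimizer.

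**Key Words.** Conditioning, upper-Lipschitz property, convex functions, moduli of smoothness, Morse–Sard theorem.

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in X,$$

where f is convex and continuous, with solution set S and optimal value 0. The distance from a point to S is commonly estimated through the value of f,

$$\psi(d(x,S))\le f(x),\tag{1}$$

or through its subgradients,

$$\varphi(d(x,S))\le\|x^*\|,\qquad x^*\in\partial f(x).\tag{2}$$

In the terminology of Cornejo, Jourani, and Zălinescu (Ref. 1), relation (1) says that f is ψ-conditioned, and (2) says that $(\partial f)^{-1}$ is upper φ-Lipschitz at 0. These authors proved that the two properties are equivalent in Banach spaces, with φ(t) = ψ(t)/t in one direction and an integral of φ in the other. They also considered the best function $\psi_f$ in (1), and noted that $\psi_f(t)/t$ is nondecreasing, a fact proved by Penot (Ref. 2).

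The passage from (2) to (1) was later given a sharp form in metric spaces (Refs. 3–4). The quadratic case is treated in Refs. 5–6, and the relation with the Kurdyka–Łojasiewicz inequality in Refs. 7–8. For the best functions in (1) and (2), this theory gives

$$\psi_f(t)/t\le\varphi_f(t)\le\psi_f'(t),\qquad\text{a.e.}\tag{3}$$

Is anything missing from (3)? Radial functions produce only the pairs with ψ convex and φ = ψ′. To our knowledge, it has not been asked which other pairs occur, or even which functions $\psi_f$ occur.

In this paper, we show that, for bounded solution sets, the answer changes at dimension four. In Euclidean $R^n$ with n ≥ 4, every pair which satisfies (3) and the elementary conditions of Definition 2.1 occurs on any interval ]a,T] with a > 0. One may take a = 0 if log ψ is integrable (Theorem 3.1).

In lower dimensions, $\psi_f$ is smoother than a general Lipschitz function. For J = [a,b], put

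$$\Delta_h\psi(t)=\psi(t+h)-2\psi(t)+\psi(t-h),\qquad \Omega_J(\psi,h)=\int_{a+h}^{b-h}|\Delta_h\psi(t)|\,dt.$$

If X has dimension n and S is bounded, then $\Omega_J(\psi_f,h)=O(\omega_n(h))$ as h → 0, where

$$\omega_1(h)=h^2,\quad \omega_2(h)=h^{4/3},\quad \omega_3(h)=\frac{h}{\log(1/h)},\quad \omega_n(h)=h\ \ (n\ge4).\tag{4}$$

The first and last cases are elementary, and the other two are Theorem 4.1. For n ≥ 2, no bound of smaller order holds for all f, even in Euclidean space with a unique minimizer (Theorem 5.1). The same threshold governs the choice φ(t) = ψ(t)/t of Ref. 1. For bounded S and $\psi_f(t)=t^2$, this choice can be exact on an interval in dimension four, but not in dimension two or three (Theorem 4.2).

The closest ideas come from Morse–Sard theory. The critical values of the distance to a closed set form a null set in $R^3$, but need not do so in $R^4$ (Ferry, Ref. 9; Fu, Ref. 10). Our digit constructions are of the type introduced by Whitney (Ref. 11). Yomdin used metric entropy to study near-critical values, and investigated which functions are suprema of smooth families (Refs. 12–13). In dimension three, counting separated points gives no gain over the Lipschitz bound. We use instead a sharp planar packing inequality, Lemma 4.1, which is a quantitative counterpart of the Sard theorem for $C^{1,1}$ functions of two variables (Bates, Ref. 14).

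## 2. Background

Throughout, X is a real Banach space with closed unit ball B. The function f: X → R is convex and continuous, with min f = 0 and S = arg min f ≠ X. The support function of S is $I_S^*$, and ∂f is identified with its graph. The Euclidean norm of $R^n$ is written |·|. The letters c, C denote positive constants which may change from line to line.

The two moduli of f are

$$\psi_f(t)=\inf\{f(x)\mid d(x,S)=t\},\qquad t\ge0,$$

$$\varphi_f(t)=\lim_{s\uparrow t}\ \inf\{\|x^*\|\mid (x,x^*)\in\partial f,\ d(x,S)\ge s\},\qquad t>0.$$

Thus, $\varphi_f$ is the largest nondecreasing left-continuous function which satisfies (2) outside S. By Ref. 1, Proposition 5.1, the function $\psi_f(t)/t$ is nondecreasing, and hence so is $\psi_f$. The subgradient inequality gives

$$\psi_f(d(x,S))\le f(x)\le\|x^*\|\,d(x,S),\qquad\forall(x,x^*)\in\partial f.\tag{5}$$

**Definition 2.1.** A pair (ψ, φ) is admissible on [0,T] if:

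- (i) ψ is Lipschitz on [0,T], ψ(0) = 0, and ψ > 0 on ]0,T];
- (ii) φ is nondecreasing and left continuous on ]0,T];
- (iii) ψ(t)/t ≤ φ(t) ≤ ψ′(t) for almost every t.

For such a pair, ψ(t)/t is nondecreasing. If L is a Lipschitz constant of ψ, left continuity gives ψ(t)/t ≤ φ(t) ≤ L for every t ∈ ]0,T].

The next proposition collects known facts (cf. Refs. 1 and 3). Its assumptions hold for every T when X is finite dimensional and S is bounded.

**Proposition 2.1.** Suppose that f is L-Lipschitz on {x | d(x,S) ≤ T} and that $\psi_f>0$ on ]0,T]. Then, $(\psi_f,\varphi_f)$ is admissible on [0,T], and $\psi_f$ is L-Lipschitz there.

**Proof.** Clearly, $\psi_f(t)\le Lt$. Let 0 < s < t ≤ T and d(x,S) = s. The function d(·,S) has a subgradient of norm one at x. Hence, for θ ∈ ]0,1[, there is y with d(y,S) = t and ‖y − x‖ ≤ (t − s)/θ. This gives $\psi_f(t)\le\psi_f(s)+L(t-s)$. The inequality $\psi_f(t)/t\le\varphi_f(t)$ now follows from (5).

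Let $0<\kappa<\varphi_f(s)$, and suppose that d(x,S) = t and $f(x)<\psi_f(s)+\kappa(t-s)$. Apply the Ekeland principle on the closed set {d(·,S) ≥ s}, where $f\ge\psi_f(s)$. We obtain a point y which minimizes f + κ‖· − y‖ on this set and satisfies ‖y − x‖ < t − s. Then d(y,S) > s, so y is a local minimizer in X, and ∂f(y) meets the dual ball of radius κ. This contradicts the choice of κ. Therefore,

$$\psi_f(t)-\psi_f(s)\ge\varphi_f(s)(t-s),$$

which gives the remaining inequality. □

## 3. Realization of Admissible Pairs: Dimension at Least Four

In this section, (ψ, φ) is admissible on [0,T], and L is a Lipschitz constant of ψ. For 0 < s ≤ t ≤ T, put

$$w(s,t)=w(t,s)=t\,[1-\psi(s)/\psi(t)].$$

This quantity is nondecreasing in t ≥ s. Since ψ(t)/t is nondecreasing,

$$t-s\le w(s,t)\le\int_s^t\frac{r\psi'(r)}{\psi(r)}\,dr.\tag{6}$$

We give each distance t its own direction u(t), in which both moduli will be attained. The directions must be so far apart that convex combinations do not lower the moduli.

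**Lemma 3.1.** Let X be a Hilbert space, 0 ≤ a < b ≤ T, and ρ ≥ 0. Suppose that there are unit vectors u(t), t ∈ ]a,b], such that

$$(\rho+a)\|u(s)-u(t)\|^2\ge8w(s,t),\qquad\forall s,t\in\,]a,b].\tag{7}$$

Then, there is a Lipschitz convex function f with S = ρB such that $\psi_f=\psi$ and $\varphi_f=\varphi$ on ]a,b].

**Proof.** Put

$$\Phi(t)=\int_0^t\varphi(r)\,dr,\qquad D=\psi-\Phi.$$

Then Φ is convex, and D is nonnegative and nondecreasing. Let E ⊂ X × R consist of the points of ρB × {0} and the points

$$\big((\rho+s)u(t),\ \Phi(s)+D(t)\big),\qquad t\in\,]a,b],\ s\in[a,t].\tag{8}$$

Define

$$f(x)=\inf\{r+L\|x-y\|\mid(y,r)\in\operatorname{conv}E\}.$$

This function is convex, nonnegative, and L-Lipschitz, and it vanishes on ρB.

We first check that, for (s,t) as in (8), $t_0\in\,]a,b]$, and $0<\xi\le t_0$,

$$\Phi(s)+D(t)\ge\psi(\xi)+\varphi(\xi)\,[s-w(t,t_0)-\xi].\tag{9}$$

Since Φ(s) ≥ Φ(ξ) + φ(ξ)(s − ξ), it suffices to show that $D(\xi)-D(t)\le\varphi(\xi)w(t,t_0)$. This is clear if t ≥ ξ. If t < ξ, then

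$$D(\xi)-D(t)\le\psi(\xi)-\psi(t)=[\psi(\xi)/\xi]\,w(t,\xi)\le\varphi(\xi)\,w(t,t_0).$$

*Step 1: S = ρB and $\psi_f=\psi$.* Let $(y,r)=\sum\lambda_i(y_i,r_i)$ be a convex combination of points of E, with ξ = ‖y‖ − ρ > 0. Put

$$v=y/\|y\|,\qquad\xi_i=\langle y_i,v\rangle-\rho,$$

so that $\sum\lambda_i\xi_i=\xi$. At least one of the points has the form (8); denote the parameters of such points by $(s_i,t_i)$. Among these finitely many $t_i$, choose $t_0$ with $u(t_0)$ nearest to v. Then $\|u(t_i)-u(t_0)\|\le2\|u(t_i)-v\|$. By (7) and (6),

$$\xi_i=s_i-\tfrac12(\rho+s_i)\|u(t_i)-v\|^2\le s_i-w(t_i,t_0)\le t_0.$$

For the points of ρB × {0}, we have $\xi_i\le0$. Hence $\xi\le t_0$, and

$$r_i\ge\psi(\xi)+\varphi(\xi)(\xi_i-\xi),\qquad\forall i.$$

Indeed, this follows from (9) for the points (8), and from ψ(ξ) ≤ ξφ(ξ) for the others. Averaging gives r ≥ ψ(ξ).

Since ψ is L-Lipschitz, we obtain

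$$f(x)\ge\psi(\min\{d(x,\rho B),T\}),\qquad\forall x\in X.$$

So S = ρB. For t ∈ ]a,b], the point $x_t=(\rho+t)u(t)$ satisfies $f(x_t)\le\Phi(t)+D(t)=\psi(t)$. Thus, $\psi_f(t)=f(x_t)=\psi(t)$.

*Step 2: $\varphi_f\le\varphi$.* Fix $t_0\in\,]a,b]$, and consider the L-Lipschitz affine function

$$A(x)=\psi(t_0)+\varphi(t_0)\,[\langle x,u(t_0)\rangle-\rho-t_0].$$

It is nonpositive on ρB. By (7), and by (9) with $\xi=t_0$, we also have A(y) ≤ r at every point (y,r) of the form (8). Hence A ≤ f, with equality at $x_{t_0}$. It follows that $\varphi(t_0)u(t_0)\in\partial f(x_{t_0})$, so $\varphi_f(t_0)\le\varphi(t_0)$.

*Step 3: $\varphi_f\ge\varphi$.* Let a < s < s′ ≤ b, $(x,x^*)\in\partial f$, and d(x,S) ≥ s′. In a convex combination (y,r) of points of E, replace each parameter $s_i$ by $\min\{s_i,s\}$. We obtain (y′,r′) ∈ conv E with

$$d(y',S)\le s,\qquad r\ge r'+\varphi(s)\|y-y'\|.$$

Consequently,

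$$r+L\|x-y\|\ge f(y')+\varphi(s)\|x-y'\|\ge f(x)+(\varphi(s)-\|x^*\|)\|x-y'\|.$$

The infimum of the left side is f(x), while ‖x − y′‖ ≥ s′ − s. Hence $\|x^*\|\ge\varphi(s)$. The left continuity of φ completes the proof. □

We use several times the map $y\mapsto(y,\sqrt{1-|y|^2})$. It lifts the unit ball of $R^{n-1}$ to the unit sphere of $R^n$ without decreasing distances.

**Lemma 3.2.** There is a map U from [0,1] into the unit sphere of $R^4$ such that

$$|U(\alpha)-U(\beta)|^2\ge|\alpha-\beta|/40,\qquad\forall\alpha,\beta\in[0,1].$$

**Proof.** Let $\theta=8^{-1/2}$, and let e be a bijection from {0,…,7} onto $\{0,1\}^3$. For each α, choose an expansion $\alpha=\sum_{j\ge1}\alpha_j8^{-j}$, and put

$$Y(\alpha)=\sum_{j\ge1}\theta^je(\alpha_j).$$

Then $|Y(\alpha)|\le\sqrt3\,\theta/(1-\theta)<1$. If the expansions of α and β first differ at place j, then $|\alpha-\beta|\le8\theta^{2j}$, while

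$$|Y(\alpha)-Y(\beta)|\ge\theta^j(1-2\theta)/(1-\theta)\ge\theta^j/\sqrt5.$$

It remains to lift Y to the sphere. □

**Theorem 3.1.** Let (ψ, φ) be admissible on [0,T]. In each of the following cases, there is a Lipschitz convex function f on X, with the indicated solution set, such that $\psi_f=\psi$ and $\varphi_f=\varphi$ on J:

- (i) X is Euclidean $R^n$ with n ≥ 4, S is a ball, and J = ]a,T]. Here, either 0 < a < T, or a = 0 and log ψ is integrable on ]0,T].
- (ii) X is Euclidean $R^n$ with n ≥ 4, S = {0}, and J is a sufficiently small neighborhood of any given point of ]0,T[.
- (iii) X is an infinite-dimensional Hilbert space, S is a ball, and J = ]0,T].

**Proof.** (i) Put

$$\tau(t)=\int_a^t\frac{r\psi'(r)}{\psi(r)}\,dr.$$

This is finite when a > 0. It is also finite in the other case, since for a = 0 the Fubini theorem gives

$$\tau(T)=\int_0^T\log[\psi(T)/\psi(s)]\,ds.$$

Take b = T and u(t) = U(τ(t)/τ(b)). By (6) and Lemma 3.2, condition (7) holds as soon as

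$$\rho+a\ge320\,\tau(b).\tag{10}$$

So Lemma 3.1 applies for large ρ.

(ii) Use the same construction, with a and b on either side of the given point and so close to it that (10) holds with ρ = 0.

(iii) Embed $L^2(0,\infty)$ isometrically in X. Let u(t) be the characteristic function of [0,ψ(t)], divided by $\sqrt{\psi(t)}$. For s ≤ t,

$$\|u(s)-u(t)\|^2=2\big(1-\sqrt{\psi(s)/\psi(t)}\big)\ge w(s,t)/T.$$

Apply Lemma 3.1 with a = 0, b = T, and ρ = 8T. □

**Example 3.1.** For 1 ≤ q ≤ p, there is a convex function on $R^4$ with bounded solution set such that $\psi_f(t)=t^p$ and $\varphi_f(t)=qt^{p-1}$ for all t ∈ ]0,1].

**Remark 3.1.** The integrability of log ψ is equivalent to that of $\psi^{-1}(r)/r$ near 0. The latter is the growth condition used in Ref. 7 to obtain the Kurdyka–Łojasiewicz inequality. We do not claim that it is optimal in (i), but Example 4.1 shows that it cannot be omitted.

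## 4. Smoothness of the Conditioning Modulus: Dimensions Two and Three

We now show that a separation like (7) is forced whenever the slope of $\psi_f$ oscillates. In low dimensions, there is little room for it.

**Definition 4.1.** A finite sequence $(z_i)$ in a Euclidean space is ε-spread if

$$|z_i-z_j|^2\ge\varepsilon|i-j|,\qquad\forall i,j.$$

A subsequence of an ε-spread sequence, once renumbered, is again ε-spread. For N points forming a 1-spread sequence of diameter R in the plane, comparison of areas gives N ≤ CR². The next lemma gains two logarithms.

**Lemma 4.1.** There is an absolute constant C such that every 1-spread sequence of N ≥ 2 points in $R^2$, with diameter R, satisfies

$$N\log^2N\le CR^2.$$

**Proof.** Choose the integer K ≥ 0 with $4^K<N\le4^{K+1}$, and keep only the points $z_0,\dots,z_{4^K}$. Put

$$q(x)=\min_i|x-z_i|,\qquad g(x)=\min_i\,(i+2|x-z_i|^2).$$

If i attains the second minimum and j the first, then

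$$2|x-z_i|^2\le j-i+2q(x)^2\le(|x-z_i|+q(x))^2+2q(x)^2.$$

Hence $|x-z_i|\le3q(x)$. It follows that

$$|\nabla g|\le12q,\quad\text{a.e.},\tag{11}$$

and that $g(x)=j+2|x-z_j|^2$ when $|x-z_j|<1/4$.

For 0 ≤ k ≤ K, call k-interval an interval $J=[l4^k,(l+1)4^k]\subset[0,4^K]$ with l an integer. Put

$$A_J=\{x\mid g(x)\in J,\ q(x)\le2^k\},\qquad\beta_k=4^{-k}\min_J\operatorname{area}A_J,$$

the minimum being taken over all k-intervals. The formula for g near $z_j$ gives $\beta_0\ge\pi/16$.

Fix k < m ≤ K and an m-interval I. Consider the k-intervals J ⊂ I other than the first and the last; there are at least $4^{m-k}/2$ of them. For each one, define

$$F_J=\max\{0,\ \min\{1-4^{-k}d(g,J),\ 2-2^{-k}q\}\}.$$

This function is Lipschitz with compact support. It equals 1 on $A_J$, and vanishes outside

$$G_J=\{d(g,J)<4^k,\ q<2^{k+1}\}\subset A_I.$$

The second term of the minimum can be active only where $q\ge2^k$. Together with (11), this gives $|\nabla F_J|\le12\cdot4^{-k}q$ almost everywhere. The planar Sobolev inequality $\|F\|_{L^2}\le\|\nabla F\|_{L^1}$ yields

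$$2^k\sqrt{\beta_k}\le12\cdot4^{-k}\int_{G_J}q.$$

Each point belongs to at most three of the sets $G_J$. Summing over J, we get

$$4^m\sqrt{\beta_k}\le72\int_{A_I\cap\{q<2^{k+1}\}}2^{-k}q.$$

At any point, the sum of $2^{-k}q$ over those k for which $q<2^{k+1}$ is at most 4. We sum over k < m and minimize over I, to obtain

$$\sum_{k<m}\sqrt{\beta_k}\le288\,\beta_m.$$

By induction, $\beta_m\ge\gamma^2(m+1)^2$ with γ = 1/1152.

Finally, $R\ge|z_0-z_{4^K}|\ge2^K$, so $A_{[0,4^K]}$ lies in a disk of radius 2R. Thus,

$$4\pi R^2\ge\gamma^24^K(K+1)^2,$$

which proves the lemma. □

For 0 < ε ≤ 1/2, put

$$\nu_2(\varepsilon)=\varepsilon^{-1/2},\qquad\nu_3(\varepsilon)=\frac1{\varepsilon\log^2(1/\varepsilon)}.$$

**Corollary 4.1.** Let Σ be the boundary of a compact convex set with nonempty interior in $R^n$, n ∈ {2,3}. For 0 < ε ≤ 1/2, an ε-spread sequence in Σ has at most $C\nu_n(\varepsilon)$ terms, where C depends only on Σ.

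**Proof.** The set Σ is a finite union of bi-Lipschitz images of bounded subsets of $R^{n-1}$. By passing to subsequences, it suffices to bound the length N of a cε-spread sequence in such a bounded subset. For n = 2, the points are $\sqrt{c\varepsilon}$-separated on a line, which gives the result. For n = 3, Lemma 4.1 gives N log²N ≤ C/ε. We conclude by distinguishing the cases $N\le\varepsilon^{-1/2}$ and $N>\varepsilon^{-1/2}$. □

For the rest of this section, X is $R^n$ with an arbitrary norm, S is bounded, and T > 0. For v ∈ X* of norm one, put

$$\ell_v(x)=\langle x,v\rangle-I_S^*(v),$$

so that $\ell_v\le d(\cdot,S)$. We call (x,v) a normal pair if $0<d(x,S)=\ell_v(x)\le T$. By separation, every x with 0 < d(x,S) ≤ T belongs to a normal pair.

**Lemma 4.2.** In any dimension n, let Σ be the set of points at Euclidean distance 1 from S + TB. One can assign a point z ∈ Σ to each normal pair so that, for any two such pairs,

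$$0\le d(x,S)-\ell_{v'}(x)\le C|z-z'|^2.\tag{12}$$

**Proof.** Write x = s + te, with s ∈ S, t = d(x,S), and ‖e‖ = 1. The equality $\ell_v(x)=t$ forces $\langle s,v\rangle=I_S^*(v)$ and ⟨e,v⟩ = 1. So y = s + Te maximizes v on S + TB. With $\hat v=v/|v|$, the point $z=y+\hat v$ belongs to Σ. For a second pair,

$$t-\ell_{v'}(x)=[I_S^*(v')-\langle s,v'\rangle]+t[1-\langle e,v'\rangle]\le\langle y'-y,v'\rangle.$$

Since $\langle y'-y,\hat v\rangle\le0$, the right side is at most

$$|v'|\,\langle y'-y,\hat v'-\hat v\rangle\le|v'|\,|z'-z|^2/4.\qquad\square$$

**Theorem 4.1.** Let X be a normed space of dimension n ∈ {2,3}, let f: X → R be convex with nonempty bounded solution set, and let T > 0. There is a constant C such that, for 0 < h ≤ min{1,T}/2 and λ > 0,

$$\operatorname{meas}\{t\in[h,T-h]\mid|\Delta_h\psi_f(t)|>\lambda\}\le C\,[\omega_n(h)/\lambda]^{(n+1)/2},\tag{13}$$

and

$$\Omega_{[0,T]}(\psi_f,h)\le C\omega_n(h).\tag{14}$$

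**Proof.** Write $\psi=\psi_f$, and let L be a Lipschitz constant of f on S + (3T + diam S)B. Fix θ ∈ [0,h[. Consider the points $t_k=\theta+kh$ of [0,T] and the slopes

$$p_k=[\psi(t_{k+1})-\psi(t_k)]/h\in[0,L].$$

*Step 1: Upcrossings.* Let 0 ≤ α < β ≤ L. Suppose that $(p_k)$ has N upcrossings of [α,β]; that is, there are indices

$$k_1<l_1<\dots<k_N<l_N,\qquad p_{k_i}\le\alpha,\quad p_{l_i}\ge\beta.$$

We claim that

$$N\le C\nu_n(c(\beta-\alpha)h),\tag{15}$$

where c ≤ 1/L, and c, C do not depend on α, β, h, θ.

Put μ = (α + β)/2, $a_i=t_{k_i}$, and $b_i=t_{l_i+1}$. If $k_i+1=l_i$, or if the chord of ψ over $[t_{k_i+1},t_{l_i}]$ has slope at least μ, take $s_i=t_{k_i+1}$ and (α′,β′) = (α,μ). Otherwise, take $s_i=t_{l_i}$ and (α′,β′) = (μ,β). In both cases, $a_i<s_i<b_i$ and

$$\psi(s_i)-\psi(a_i)\le\alpha'(s_i-a_i),\qquad\psi(b_i)-\psi(s_i)\ge\beta'(b_i-s_i).\tag{16}$$

After discarding at most half of the indices, we may assume that (α′,β′) does not depend on i.

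Choose normal pairs $(x_i,v_i)$ with $d(x_i,S)=s_i$ and $f(x_i)=\psi(s_i)$. Let $z_i$ and $e_i$ be the corresponding points and unit vectors from Lemma 4.2 and its proof. Put

$$\ell_i=\ell_{v_i},\qquad\varepsilon_{ij}=s_j-\ell_i(x_j)\in[0,2T+\operatorname{diam}S].$$

Let i < j, so that $s_i<b_i\le a_j<s_j$. The point $x=x_j+\varepsilon_{ij}e_i$ satisfies

$$\ell_i(x)=s_j,\qquad f(x)\le\psi(s_j)+L\varepsilon_{ij}.$$

Parametrize the segment $[x_i,x]$ by the value of $\ell_i$. At the parameter $s_i$, the function f equals $\psi(s_i)$. At the parameter $b_i$, the distance to S is at least $b_i$, so $f\ge\psi(b_i)$. Convexity and (16) give

$$\psi(s_j)+L\varepsilon_{ij}\ge\psi(s_i)+\beta'(s_j-s_i).$$

We argue in the same way on the segment from $x_j$ to $x_i+\varepsilon_{ji}e_j$, parametrized by $\ell_j$, using the parameter $a_j$. This gives

$$\psi(s_i)+L\varepsilon_{ji}\ge\psi(s_j)-\alpha'(s_j-s_i).$$

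Adding the two inequalities and using (12), we obtain

$$\tfrac12(\beta-\alpha)h(j-i)\le(\beta'-\alpha')(s_j-s_i)\le L(\varepsilon_{ij}+\varepsilon_{ji})\le C|z_i-z_j|^2.$$

So $(z_i)$ is c(β − α)h-spread, and (15) follows from Corollary 4.1.

*Step 2: Jumps.* Let 0 < σ ≤ L. If $|p_{k+1}-p_k|>\sigma$, then this jump crosses one of the intervals [jσ/2,(j+1)σ/2] ⊂ [0,L], j an integer. There are at most 2L/σ such intervals. For each of them, the number of downcrossings exceeds the number of upcrossings by at most one. Since $\nu_n$ is bounded away from zero, (15) gives

$$\#\{k\mid|p_{k+1}-p_k|>\sigma\}\le C\sigma^{-1}\nu_n(c\sigma h).$$

Now $\Delta_h\psi(t_{k+1})=h(p_{k+1}-p_k)$. Integrating over θ ∈ [0,h[, we get

$$\operatorname{meas}\{t\in[h,T-h]\mid|\Delta_h\psi(t)|>\sigma h\}\le Ch\sigma^{-1}\nu_n(c\sigma h).$$

The right side is at most $Ch^{1/2}\sigma^{-3/2}$ for n = 2. For n = 3, it is at most $C[\sigma\log(1/h)]^{-2}$, because cσ ≤ 1. For σ > L, the set is empty. Taking λ = σh proves (13).

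To obtain (14), integrate in λ. Use the bound T for $\lambda\le\omega_n(h)$, and use (13), whose exponent exceeds 1, for larger λ. □

The same geometry limits the set on which the first inequality of (3) is an equality.

**Theorem 4.2.** Let X and f be as in Theorem 4.1. Suppose that $m(t)=\psi_f(t)/t$ is strictly increasing on ]a,T[, where a ≥ 0, and put

$$Z=\{t\in\,]a,T[\ \mid\varphi_f(t)=m(t)\}.$$

Then, m(Z) has measure zero. In particular, $\psi_f(t)=t^2$ and $\varphi_f(t)=t$ cannot both hold on an open interval.

**Proof.** Let t ∈ Z. There are $(x_k,x_k^*)\in\partial f$ with $\liminf d(x_k,S)\ge t$ and $\|x_k^*\|\to m(t)$. By (5) and the strict monotonicity of m, we have $d(x_k,S)\to t$. A cluster point gives x and a unit functional v such that d(x,S) = t and m(t)v ∈ ∂f(x). Testing the subgradient inequality on S, we get

$$m(t)\,t\ge m(t)\,\ell_v(x)\ge f(x)\ge m(t)\,t.$$

So (x,v) is a normal pair, f(x) = m(t)t, and $f\ge m(t)\ell_v$ on X.

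Let t < t′ be two points of Z, with normal pairs (x,v) and (x′,v′) chosen in this way. Then $m(t')\ell_{v'}(x)\le m(t)t$, and (12) gives

$$t\,[1-m(t)/m(t')]\le C|z-z'|^2.\tag{17}$$

Suppose that m(Z ∩ [a′,T[) has positive outer measure for some a′ > 0. For every N, this set contains N points at mutual distances at least c/N. By (17), Σ contains a (c/N)-spread sequence of N terms. Since $\nu_n(c/N)=o(N)$, this contradicts Corollary 4.1. □

**Example 4.1.** Let $m(t)=\exp(-e^{1/t})$. The admissible pair (tm(t), m(t)) is not realized on any interval ]0,T[ in a finite-dimensional space with S bounded. Indeed, the proof of (17) does not use the dimension. Apply (17) to the numbers $t_k=1/\log k$, for $k_0\le k\le N$ with $k_0$ large and fixed. Since $m(t_k)=e^{-k}$, we obtain $N-k_0+1$ points of a fixed bounded subset of $R^n$ at mutual distances at least $c/\sqrt{\log N}$. This is impossible for large N. By Theorem 3.1(iii), the pair is realized in every infinite-dimensional Hilbert space.

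## 5. Optimality of the Estimates: Unique Minimizers

We begin by showing that the packing bounds of Section 4 are of the right order.

**Lemma 5.1.** Let $M=4^K$, with K ≥ 1 an integer. The unit sphere of $R^n$ contains an $\varepsilon_M$-spread sequence $u_0,\dots,u_{M-1}$, where

$$\varepsilon_M=\frac1{M^2}\ \ (n=2),\qquad\varepsilon_M=\frac1{4K^2M}\ \ (n=3),\qquad\varepsilon_M=\frac1{40M}\ \ (n\ge4).$$

**Proof.** For n = 2, lift the points k/M. For n ≥ 4, take U(k/M).

For n = 3, let e be a bijection from {0,1,2,3} onto $\{0,1\}^2$. Write $k=\sum_{j<K}k_j4^j$ in base four, and put

$$y_k=\sum_{j<K}(j+2)2^je(k_j).$$

Since $\sum_{i<j}(i+2)2^i=j2^j$, these points lie in $[0,K2^K]^2$. If j is the highest place at which k and l differ, then $|y_k-y_l|\ge2^{j+1}$ and $|k-l|<4^{j+1}$. So $(y_k)$ is 1-spread. Divide it by $2K2^K$ and lift it to the sphere. □

**Theorem 5.1.** Let n ≥ 2 and J = [a,b], with 0 < a < b. Let ω be a positive function such that $\omega(h)=o(\omega_n(h))$ as h → 0. Then, there is a Lipschitz convex function f on Euclidean $R^n$, with S = {0}, such that

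$$\limsup_{h\to0^+}\ \Omega_J(\psi_f,h)/\omega(h)=\infty.$$

**Proof.** By scaling and by shortening J, we may assume that a = 1 and b ≤ 2. The function f will be a convex interpolant of |x|² on a suitable set P.

*Step 1: The set P.* For j ≥ 1, put

$$\eta_j=(b-1)4^{-j},\qquad I_j=[1+2\eta_j,\ 1+3\eta_j]\subset J.$$

The interval $I_j$ is at distance at least $\eta_j$ from the others. Fix j, write $\eta=\eta_j$, and for $M=4^K$ put

$$\delta=(\eta/4)\sqrt{\varepsilon_M/M},\qquad\sigma=M\delta.$$

Then δ ≤ σ ≤ η/4 and $\sigma\delta\le\varepsilon_M$. As M → ∞ with j fixed, δ tends to 0. Moreover, σ is comparable to $\delta^{1/3}$ for n = 2, to 1/log(1/δ) for n = 3, and to 1 for n ≥ 4. Thus, σδ is comparable to $\omega_n(\delta/2)$, and we can choose $M=M_j$ so that

$$\eta\sigma\delta\ge j\,\omega(\delta/2).\tag{18}$$

Let $t_k=1+2\eta+k\delta$, and let $P_j$ consist of the points

$$z_k=t_k\,u_{k\bmod M},\qquad t_k\in I_j.$$

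Put $P=\{0\}\cup\bigcup_jP_j$. With σ the parameter attached to j, we claim that

$$\sigma\,\big||z|^2-|z'|^2\big|\le8|z-z'|^2,\qquad\forall z\in P_j,\ \forall z'\in P.\tag{19}$$

Since |z| + |z′| ≤ 4, this is clear when the two norms differ by at least σ/2. Otherwise, $z=z_k$ and $z'=z_l$ both belong to $P_j$, and |k − l| < M/2. The residues of k and l modulo M then differ by at least |k − l|. Since $t_k,t_l\ge1$, we get

$$|z_k-z_l|^2\ge\varepsilon_M|k-l|\ge\sigma|t_k-t_l|,$$

and (19) follows.

*Step 2: The function.* Define

$$f(x)=\inf\big\{r+5|x-y|\ \big|\ (y,r)\in\operatorname{conv}\{(z,|z|^2)\mid z\in P\}\big\}.$$

This function is convex and Lipschitz, and f(0) = 0. Since |z|² ≥ |z| on P, we have f(x) ≥ |x|. So S = {0}.

Fix j again. If $t_k,t_{k+M}\in I_j$, the points $z_k$ and $z_{k+M}$ lie on the same ray. Interpolation between them gives

$$\psi_f(t)\le t^2+(t-t_k)(t_{k+M}-t)\le t^2+\sigma(t-t_k),\qquad t\in[t_k,t_{k+M}].\tag{20}$$

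On the other hand, if $t\in I_j$ is at distance at least δ/4 from every $t_k$, then

$$\psi_f(t)\ge t^2+\sigma\delta/66.\tag{21}$$

To prove this, let |x| = t, and let $(y,r)=\sum\lambda_i(y_i,|y_i|^2)$ be a convex combination with $y_i\in P$. Put

$$V=r-|y|^2=\sum\lambda_i|y_i-y|^2,\qquad W=V+|x-y|.$$

Since |x|, |y| ≤ 2, we have r + 5|x − y| ≥ t² + W. It suffices to show that W ≥ σδ/66. Let z be a point nearest to y among the $y_i$. Then

$$|z-y|^2\le V,\qquad|y_i-z|\le2|y_i-y|.$$

If $z\notin P_j$, then $\eta\le|z-x|\le\sqrt V+|x-y|$, whence W ≥ η²/4 ≥ σδ. If $z\in P_j$, then (19) gives $\sigma\,|r-|z|^2|\le32V$, whence

$$\delta/2\le\big|t^2-|z|^2\big|\le4|x-y|+V+32V/\sigma\le33W/\sigma.$$

This proves (21).

*Step 3: Second differences.* Let k ≥ 1 be such that $t_{k+M}\in I_j$; there are at least η/(2δ) such indices. For $t\in[t_k,t_k+\delta/132]$, we apply (20) at t and (21) at t ± δ/2. This gives

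$$\Delta_{\delta/2}\psi_f(t)\ge2\sigma\delta/66-2\sigma\delta/132=\sigma\delta/66.$$

These values of t fill a set of measure at least η/264. By (18),

$$\Omega_J(\psi_f,\delta/2)\ge c\,\eta\sigma\delta\ge c\,j\,\omega(\delta/2),$$

with c an absolute constant. Since $\delta\le\eta_j\to0$, the theorem follows. □

**Corollary 5.1.** Let J = [a,b], with 0 < a < b. Denote by $\mathcal C_n$ the set of restrictions to J of the moduli $\psi_f$ of finite convex functions on Euclidean $R^n$ with nonempty bounded solution set. Then,

$$\mathcal C_1\subsetneq\mathcal C_2\subsetneq\mathcal C_3\subsetneq\mathcal C_4=\mathcal C_5=\cdots,$$

and $\mathcal C_4$ consists of all positive Lipschitz functions ψ on J such that ψ(t)/t is nondecreasing.

**Proof.** Let L > 0 be a Lipschitz constant of $\psi_f$ on [0,b]. The function (x,s) ↦ f(x) + L|s| on $R^{n+1}$ has the same conditioning modulus as f on [0,b]. Hence $\mathcal C_n\subset\mathcal C_{n+1}$.

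Every member of $\mathcal C_n$ has the stated properties, by Proposition 2.1. Conversely, given ψ with these properties, put ψ(t) = tψ(a)/a on [0,a]. The pair (ψ(t), ψ(t)/t) is admissible on [0,b], and log ψ is integrable. So $\psi\in\mathcal C_4$, by Theorem 3.1(i).

For n = 1, the function $\psi_f$ is the minimum of two finite convex functions $g_1,g_2$. It is therefore the difference of the convex functions $g_1+g_2$ and $\max\{g_1,g_2\}$, which gives $\Omega_J(\psi_f,h)=O(h^2)$. Together with Theorem 4.1, this shows that $\Omega_J(\psi,h)=O(\omega_n(h))$ for $\psi\in\mathcal C_n$ and n ≤ 3. For these n, we have $\omega_n=o(\omega_{n+1})$. Theorem 5.1, applied in dimension n + 1 with $\omega=\omega_n$, shows that the first three inclusions are strict. □

**Remark 5.1.** Theorems 4.1 and 5.1 determine the best order of mean smoothness common to all members of $\mathcal C_2$, and of $\mathcal C_3$. They do not describe these two classes completely, and we leave this question open.

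## References

1. CORNEJO, O., JOURANI, A., and ZĂLINESCU, C., *Conditioning and Upper-Lipschitz Inverse Subdifferentials in Nonsmooth Optimization Problems*, Journal of Optimization Theory and Applications, Vol. 95, pp. 127–148, 1997.
2. PENOT, J. P., *Conditioning Convex and Nonconvex Problems*, Journal of Optimization Theory and Applications, Vol. 90, pp. 535–554, 1996.
3. CORVELLEC, J. N., and MOTREANU, V. V., *Nonlinear Error Bounds for Lower Semicontinuous Functions on Metric Spaces*, Mathematical Programming, Vol. 114, pp. 291–319, 2008.
4. AZÉ, D., and CORVELLEC, J. N., *Nonlinear Error Bounds via a Change of Function*, Journal of Optimization Theory and Applications, Vol. 172, pp. 9–32, 2017.
5. ARAGÓN ARTACHO, F. J., and GEOFFROY, M. H., *Metric Subregularity of the Convex Subdifferential in Banach Spaces*, Journal of Nonlinear and Convex Analysis, Vol. 15, pp. 35–47, 2014.
6. DRUSVYATSKIY, D., and LEWIS, A. S., *Error Bounds, Quadratic Growth, and Linear Convergence of Proximal Methods*, Mathematics of Operations Research, Vol. 43, pp. 919–948, 2018.
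7. BOLTE, J., DANIILIDIS, A., LEY, O., and MAZET, L., *Characterizations of Łojasiewicz Inequalities: Subgradient Flows, Talweg, Convexity*, Transactions of the American Mathematical Society, Vol. 362, pp. 3319–3363, 2010.
8. BOLTE, J., NGUYEN, T. P., PEYPOUQUET, J., and SUTER, B. W., *From Error Bounds to the Complexity of First-Order Descent Methods for Convex Functions*, Mathematical Programming, Vol. 165, pp. 471–507, 2017.
9. FERRY, S., *When ε-Boundaries Are Manifolds*, Fundamenta Mathematicae, Vol. 90, pp. 199–210, 1976.
10. FU, J. H. G., *Tubular Neighborhoods in Euclidean Spaces*, Duke Mathematical Journal, Vol. 52, pp. 1025–1046, 1985.
11. WHITNEY, H., *A Function Not Constant on a Connected Set of Critical Points*, Duke Mathematical Journal, Vol. 1, pp. 514–517, 1935.
12. YOMDIN, Y., *The Geometry of Critical and Near-Critical Values of Differentiable Mappings*, Mathematische Annalen, Vol. 264, pp. 495–515, 1983.
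13. YOMDIN, Y., *On Functions Representable as a Supremum of a Family of Smooth Functions*, SIAM Journal on Mathematical Analysis, Vol. 14, pp. 239–246, 1983.
14. BATES, S. M., *Toward a Precise Smoothness Hypothesis in Sard's Theorem*, Proceedings of the American Mathematical Society, Vol. 117, pp. 279–283, 1993.
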